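\documentclass[10pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Exact Global Optimality Tests for Quartically-Regularized Cubic Polynomials:
ETH-Tight Dependence on the Tensor Rank and Hardness for Banded Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Third-order adaptive regularization methods compute their steps from a cubic polynomial
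regularized by the fourth power of a norm. Cartis and Zhu gave a necessary and a sufficient
condition for global optimality in this model, with a gap between them, and singled out
low-rank and diagonal tensors as favourable cases. We determine the cost of closing the gap in
these cases. For rational data of length $\cL$ and a tensor of rank $P$, we give an exact
global optimality test that runs in time $2^{\cO(P)}\cL^{\cO(1)}$. Under the Exponential Time
Hypothesis (ETH), no test runs in time $2^{o(P)}\cL^{\cO(1)}$, even if the tensor is diagonal,
the norm is Euclidean and the tested point is a strict local minimizer. The same reduction
shows, under ETH, that comparing the spectral norm of a symmetric $n\times n\times n$ tensor
with a threshold takes time $2^{\Omega(n)}$. We also prove that testing global optimality is
coNP-hard for a diagonal tensor and a Hessian of bandwidth eight, and that such banded models
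can have $2^{\Omega(n)}$ local minimizers. The coefficients of our instances span an
exponential range, so the lower bounds concern exact or high-precision global minimization.
\end{abstract}

\section{Introduction and Problem Set-up}

Adaptive regularization with third derivatives (AR3) finds an $\epsilon$-stationary point of a
sufficiently smooth nonconvex function in $\cO(\epsilon^{-4/3})$ evaluations, compared with
$\cO(\epsilon^{-3/2})$ for its second-order counterpart \cite{birgin,cgt}. Each step
approximately minimizes a polynomial
\begin{equation}
\tag{AR3 Model}\label{ar3}
m_3(s)=f_0+g^Ts+\frac12H[s]^2+\frac16T[s]^3+\frac{\sigma}{4}\|s\|_W^4,\qquad s\in\R^n,
\end{equation}
where $H$ is a symmetric matrix, $T$ is a symmetric third-order tensor, $\sigma>0$, $W\succ0$
and $\|s\|_W^2=s^TWs$. Throughout, the data are rational, $\cL\ge n$ is the binary length of the
input, and time means deterministic bit operations.

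When $T=0$, a stationary point $s_*$ is a global minimizer exactly when
$H+\sigma\|s_*\|_W^2W\succeq0$ \cite[Thm.~8.2.8]{cgt}. Cartis and Zhu \cite{cz} extended this
criterion to $T\neq0$. Let $M(s)=H+\frac23T[s]+\sigma\|s\|_W^2W$, and let $\Lambda_W$ be the
maximum of $|T[u][v]^2|$ over $\|u\|_W=\|v\|_W=1$. At a stationary point, their conditions are
\begin{equation}\label{czcond}
\text{necessary: } M(s_*)\succeq-\frac{\Lambda_W}{3}\|s_*\|_WW,\qquad
\text{sufficient: } M(s_*)\succeq\Big(\frac{\Lambda_W}{3}\|s_*\|_W+\frac{\Lambda_W^2}{18\sigma}\Big)W .
\end{equation}
They observed that a change of basis makes a low-rank tensor diagonal. They then proposed the
Diagonal Tensor Method (DTM), whose step is defined as a global minimizer of a model with a
diagonal tensor. With this step, DTM solves diagonal and low-rank instances in one iteration.
The convergence of the inner solver is left open in \cite{cz}, as is the question of which
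sparse or low-rank structures can be exploited. Later work gives exact sum-of-squares
certificates for large $\sigma$ and for certain special tensors \cite{czsos,czsos2}.

Known complexity results leave a wide gap for these structures. If $T$ has rank $P$, then $m_3$
is a polynomial in $P+2$ quadratic functions, and the algorithm of Grigoriev and Pasechnik
\cite{gp} tests global optimality with $n^{\cO(P)}$ arithmetic operations. In the other
direction, Nesterov \cite{nesterov} proved that maximizing a cubic form on the sphere is
NP-hard; see also \cite{hl,lim}. His reduction uses a variable for every vertex and every edge
of a clique instance. A graph with $e$ edges can be searched for a maximum clique in time
$2^{\cO(\sqrt e)}$ times a polynomial, so this route cannot give more than $2^{\Omega(\sqrt P)}$.
ETH-based bounds for approximating tensor norms appear in \cite{bbhksz,swz}; to our knowledge,
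they do not give $2^{\Omega(n)}$ at order three. For sparse problems, Del Pia and Khajavirad
\cite{dk} proved strong NP-hardness for quadratics of treewidth two, and for quartics on a path,
over a box. A box confines each variable separately, whereas \eqref{ar3} confines all variables
through a single norm.

To state our lower bounds, we call $m_3$ a \emph{diagonal model} if
\begin{equation}
\tag{Diagonal Model}\label{dm}
m_3(s)=\frac12H[s]^2+\frac16\sum_{j=1}^nt_js_j^3+\frac\sigma4\|s\|^4,\qquad H\succ0,
\end{equation}
with the Euclidean norm. It has \emph{bandwidth} $b$ if $H_{ij}=0$ for $|i-j|>b$. The origin is
always a strict local minimizer of a diagonal model, and it satisfies the necessary condition in
\eqref{czcond}. Our contributions are as follows.

\begin{enumerate}
\item We give a condition that is both necessary and sufficient for global optimality in
\eqref{ar3}, and that can be checked in time $2^{\cO(P)}\cL^{\cO(1)}$
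(Theorems~\ref{thm:char} and~\ref{thm:upper}). Thus the gap in \eqref{czcond} can be closed in
polynomial time when $P=\cO(\log n)$.

\item Under ETH, this is optimal up to the constant in the exponent, already for testing the
origin of a diagonal model (Theorem~\ref{thm:eth}). Under the same hypothesis, polynomial time
does not extend beyond logarithmic rank (Corollary~\ref{cor:log}), and comparing $\Lambda_I$
with a threshold for a general tensor takes time $2^{\Omega(n)}$ (Corollary~\ref{cor:norm}).

\item Testing the origin of a diagonal model of bandwidth eight is coNP-hard
(Theorem~\ref{thm:band}). With no complexity assumption, such models can have $2^{\Omega(n)}$
local minimizers (Theorem~\ref{thm:many}).
\end{enumerate}

The coefficients of the hard instances have polynomial bit length, but their magnitudes span an
exponential range. We make no claim about well-conditioned data or about finding stationary
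points.

The lower bounds come from one construction. All the bits of a candidate solution are stored in
the angle of a single unit complex number or quaternion, and they are processed using only
multiplications. Since the norm is multiplicative, the quartic part of the penalty
$|z-z'z''|^2$ is $|z'|^2|z''|^2$, which is constant on unit vectors. This allows a cubic to
enforce each multiplication with $\cO(1)$ variables and $\cO(1)$ cubes. Several ingredients have
precedents. Plaisted \cite{plaisted} encoded satisfiability in one point of the unit circle.
Fearnley et al.\ \cite{fghs} simulated circuits by penalties with geometrically decreasing
weights. Computation by group words follows Barrington \cite{barrington}, and the
Lie-algebraic argument behind Lemma~\ref{lem:words} is the one used in ensemble control
\cite{lk}.

Section~\ref{sec:upper} presents the exact test. Section~\ref{sec:sim} turns a sequence of
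multiplications into a diagonal model, and Section~\ref{sec:lower} derives the lower bounds.
Section~\ref{sec:concl} lists open questions. Two technical lemmas are proved in the appendices.

\section{An Exact Global Optimality Condition for Low-Rank Tensors}\label{sec:upper}

In this section, we reduce global optimality to a sign condition in three real parameters
(Section~\ref{sec:char}) and bound the cost of checking it (Section~\ref{sec:cost}).

\begin{definition}[Tensor Rank]
Let $\mathcal K=\{v\in\R^n:T[v]=0\}$. The rank of $T$ is $P=n-\dim\mathcal K$.
\end{definition}

A sum of $r$ symmetric rank-one tensors has $P\le r$, with equality if the $r$ vectors are
linearly independent. The definition therefore extends the one in \cite{cz}, and for a diagonal
tensor it counts the nonzero entries. We use two standard results. For a real symmetric matrix,
$\sig$ denotes the number of positive eigenvalues minus the number of negative ones.

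\begin{itemize}
\item[(F1)] \emph{Hermite's theorem} \cite{prs}, \cite[Ch.~4]{bpr}. Let $\mathcal I$ be an ideal
of $\R[y_1,\dots,y_P]$ whose quotient algebra has a finite basis $b_1,\dots,b_D$. For a
polynomial $p$, let $\mathcal S_p$ be the matrix whose $(i,j)$ entry is the trace of
multiplication by $pb_ib_j$ on the quotient. Then $\sig\mathcal S_p=\sum\sign p(y)$, summed over
the distinct real zeros of $\mathcal I$.
\item[(F2)] \emph{Cylindrical decomposition} \cite[Ch.~11]{bpr}. For a finite family of integer
polynomials in three variables, the sign vectors attained on $\R^3$ can be listed in time
polynomial in the number of polynomials, their degrees and the bit lengths of their
coefficients.
\end{itemize}

\subsection{A Necessary and Sufficient Condition}\label{sec:char}

Let $q=n-P$. In polynomial time, choose a rational $W$-orthogonal basis of $\mathcal K$ and a
rational basis of its $W$-orthogonal complement. In these coordinates
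$s=(y,x)\in\R^P\times\R^q$, the tensor term depends only on $y$, and
$\|s\|_W^2=y^TW_yy+\sum_iw_ix_i^2$ with $w_i>0$. Define
\[
m^\delta(s)=m_3(s)+\delta\Big(\frac14\sum_{j=1}^Py_j^4+\frac12\sum_{i=1}^qi\,w_ix_i^2\Big),
\qquad
\Phi(s)=m^\delta(s)-\frac\sigma4\|s\|_W^4+\frac\lambda2\|s\|_W^2 .
\]
Adding pure powers to simplify elimination is a standard device \cite{hj,bpr}; here they are
added only in the $P$ tensor directions. If $\lambda=\sigma\|s\|_W^2$, then
$\nabla m^\delta(s)=\nabla\Phi(s)$. Moreover,
\[
\nabla_x\Phi=g_x+H_{xy}y+Ax,\qquad A=H_{xx}+\diag\{(\lambda+i\delta)w_i\}_{1\le i\le q}.
\]

Let $J\subseteq\{1,\dots,q\}$ have $|J|\ge q-1$, and let $\theta=(\lambda,\xi,\delta)\in\R^3$.
We call $(J,\theta)$ \emph{admissible} if $\Delta:=\delta\det A_{JJ}\ne0$, where an empty
determinant equals $1$. For an admissible pair, set $x_i=\xi$ for the index $i\notin J$, if there
is one, and solve $\partial\Phi/\partial x_i=0$, $i\in J$. This gives $x=x(y)$, affine in $y$.
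The equations $\nabla_y\Phi=0$ become
\begin{equation}\label{system}
y_j^3=r_j(y),\qquad j=1,\dots,P,\qquad\deg r_j\le2 .
\end{equation}
For a threshold $\gamma$, put $h(y)=\gamma-m_3(y,x(y))$, which has degree at most four.

\begin{lemma}\label{lem:cand}
We have $\min m_3<\gamma$ if and only if, for some admissible $(J,\theta)$, the system
\eqref{system} has a real solution with $h(y)>0$.
\end{lemma}

\begin{proof}
Such a solution gives a point with $m_3<\gamma$. Conversely, suppose $\min m_3<\gamma$, and let
$W_x=\diag\{w_i\}$. The matrix $W_x^{-1/2}H_{xx}W_x^{-1/2}+\delta\diag\{1,\dots,q\}$ has simple
eigenvalues for large $\delta$. The discriminant of its characteristic polynomial is a
polynomial in $\delta$, so the eigenvalues are simple for all but finitely many $\delta$. Choose
such a $\delta>0$ small enough that $\min m^\delta<\gamma$. Then $A$ has rank at least $q-1$ for
every $\lambda$.

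Let $s=(y,x)$ minimize the coercive function $m^\delta$, and set $\lambda=\sigma\|s\|_W^2$. A
symmetric matrix of rank $r$ has a nonsingular principal submatrix of order $r$, so some $J$ with
$|J|\ge q-1$ has $\det A_{JJ}\neq0$. If an index $i$ is omitted from $J$, take $\xi=x_i$. Since
$\nabla\Phi(s)=0$, we have $x=x(y)$ and $y$ solves \eqref{system}. Finally,
$m_3(s)\le m^\delta(s)<\gamma$.
\end{proof}

In a graded monomial order, the polynomials $y_j^3-r_j$ have pairwise coprime leading monomials,
so they form a Gr\"obner basis. For every admissible pair, the quotient algebra therefore has the
basis $\{y^\alpha:\alpha\in\{0,1,2\}^P\}$. Let $\mathcal S_h$ and $\mathcal S_{h^2}$ be the
$3^P\times3^P$ matrices of (F1) in this basis.

\begin{theorem}\label{thm:char}
\textbf{(Exact Global Condition)} Let $s_*\in\R^n$ and $\gamma=m_3(s_*)$. Then $s_*$ is a global
minimizer of \eqref{ar3} if and only if
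\begin{equation}\label{sigcond}
\sig\mathcal S_h+\sig\mathcal S_{h^2}=0\qquad\text{for every admissible }(J,\theta).
\end{equation}
More generally, for any $\gamma\in\R$, condition \eqref{sigcond} is equivalent to
$\min m_3\ge\gamma$.
\end{theorem}

\begin{proof}
By (F1), the sum of the signatures is twice the number of real solutions of \eqref{system} with
$h>0$. Apply Lemma~\ref{lem:cand}.
\end{proof}

\subsection{Cost of Checking the Condition}\label{sec:cost}

\begin{theorem}\label{thm:upper}
\textbf{(Upper Bound in the Rank)} Given a rational \eqref{ar3} with a tensor of rank $P$ and a
rational $\gamma$, one can decide whether $\min m_3<\gamma$ in time $2^{\cO(P)}\cL^{\cO(1)}$. In
particular, global optimality of a given rational point can be tested within this bound.
\end{theorem}

\begin{proof}
There are $q+1$ sets $J$. Fix one and treat $\theta$ as a vector of indeterminates. Multiply
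$\Delta$ by a positive integer of polynomial length to clear denominators. By Cramer's rule,
$\Delta$ and the coefficients of $\Delta r_j$ and $\Delta^4h$ are then integer polynomials in
$\theta$, of degree and bit length $\cL^{\cO(1)}$, computable in polynomial time.

The entries of $\mathcal S_h$ and $\mathcal S_{h^2}$ are obtained from the normal forms of the
monomials in $y$ of degree at most $6P+8$. There are $\binom{7P+8}{P}\le2^{7P+8}$ of these. We
process them by increasing degree. A monomial outside the basis contains a factor $y_j^3$, and
replacing this factor by $r_j$ expresses it through $\cO(P^2)$ monomials of lower degree. By
induction, $\Delta^{|\alpha|}$ times the normal form of $y^\alpha$ has coefficients in
$\mathbb Z[\theta]$, of degree and bit length at most $(|\alpha|+1)\cL^{\cO(1)}$. Hence
\[
\Delta^{6P+16}\mathcal S_h\qquad\text{and}\qquad\Delta^{6P+16}\mathcal S_{h^2}
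\]
are matrices over $\mathbb Z[\theta]$ that can be computed in time $2^{\cO(P)}\cL^{\cO(1)}$. The
even power of $\Delta$ does not affect the signatures.

The coefficients of their characteristic polynomials are polynomials in three variables, of
degree and bit length $2^{\cO(P)}\cL^{\cO(1)}$. Interpolation computes them within a bound of the
same form. By Descartes' rule, the signs of these coefficients determine the signatures, because
all eigenvalues are real. We apply (F2) to these coefficients and $\Delta$, and check
\eqref{sigcond} on each sign vector with $\Delta\neq0$.
\end{proof}

\begin{remark}
No genericity assumption is needed. The parameter $\xi$ covers a singular $A$, which is the
analogue of the hard case of the trust-region subproblem.
\end{remark}

\section{Transforming a Unit Program into a Diagonal Tensor Polynomial}\label{sec:sim}

In this section, we encode a computation on unit vectors in three steps: as a cubic on a product
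of two spheres (Section~\ref{sec:two}), as a cubic form on one sphere (Section~\ref{sec:one}),
and as a diagonal model (Section~\ref{sec:diag}). Let $\F$ be the complex numbers or the
quaternions, identified with $\R^2$ or $\R^4$, with real inner product $\langle\cdot,\cdot\rangle$
and norm $|\cdot|$.

\begin{definition}[Unit Program]
A unit program of length $N$ is a sequence of instructions
\[
z_j=B_j(z_{a(j)},z_{b(j)}),\qquad 0\le a(j),b(j)<j,\qquad j=1,\dots,N,
\]
where $B_j:\F\times\F\to\F$ is real-bilinear, has rational coefficients and satisfies
$|B_j(z,z')|=|z||z'|$. On a unit input $z_0=u$, it produces unit values
$\hat z(u)=(\hat z_1,\dots,\hat z_N)$. An objective is a rational polynomial $\varphi$ of degree
at most two in the real coordinates of $z=(z_1,\dots,z_N)$. We write $F(u)=\varphi(\hat z(u))$.
\end{definition}

Unit programs can form products $zz'$, rational unit constants $c=c\,u\bar u$, and inverses
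$\bar z\cdot1$. We assume that $N=R^2$ for a positive integer $R$; appending squarings achieves
this and increases $N$ by a factor of at most four. The bounds $K,K_1,K_2$ below are integers of
polynomial length, obtained in polynomial time by estimating polynomials and matrices term by
term.

\subsection{A Cubic Penalty on Two Spheres}\label{sec:two}

Write $z_0=u$, $a=a(j)$ and $b=b(j)$. To instruction $j$ we attach the cubic
\begin{align}
\pi_j&=|z_j|^2+|z_a|^2+|z_b|^2-1-2\langle z_j,B_j(z_a,z_b)\rangle\notag\\
&=|z_j-B_j(z_a,z_b)|^2-(|z_a|^2-1)(|z_b|^2-1).\label{pi}
\end{align}
The second equality uses $|B_j(z_a,z_b)|^2=|z_a|^2|z_b|^2$. The last term can make $\pi_j$
negative, but it is of second order in the errors of earlier instructions. Decreasing weights
will absorb it. Set
\[
\omega=\frac1{32N},\qquad\Pi(u,z)=\sum_{j=1}^N\omega^j\pi_j .
\]

\begin{lemma}\label{lem:penalty}
Let $|u|=1$. Then $\Pi(u,\hat z(u))=0$, and every $z$ with $\|z\|^2=N$ satisfies
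\[
\Pi(u,z)\ge\tfrac14\omega^N\max_j|z_j-\hat z_j(u)|^2 .
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{pi}. Put $\hat z_0=u$ and $d_j=\max_{i\le j}|z_i-\hat z_i|$,
so that $d_0=0$. Since $|z_i|\le\sqrt N$ and $|\hat z_i|=1$,
\[
|B_j(z_a,z_b)-\hat z_j|\le|z_a-\hat z_a||z_b|+|z_b-\hat z_b|\le2\sqrt N\,d_{j-1},
\qquad
\big||z_i|^2-1\big|\le2\sqrt N\,d_{j-1}\quad(i<j).
\]
Let $e_j=z_j-B_j(z_a,z_b)$. The first estimate gives $d_j\le|e_j|+2\sqrt Nd_{j-1}$, and hence
$|e_j|^2\ge\frac12d_j^2-4Nd_{j-1}^2$. With the second estimate and \eqref{pi}, we get
$\pi_j\ge\frac12d_j^2-8Nd_{j-1}^2$. Since $8N\omega=\frac14$,
\[
\Pi\ge\sum_{j=1}^N\Big(\tfrac12\omega^jd_j^2-\tfrac14\omega^{j-1}d_{j-1}^2\Big)
\ge\tfrac14\omega^Nd_N^2.\qedhere
\]
\end{proof}

Let $K\ge1$ be a Lipschitz constant of $\varphi$ on the ball $\|z\|^2\le N$, for the norm
$\max_j|z_j|$. Define the cubic
\[
Q(u,z)=\varphi(z)-\tfrac12-8K^2\omega^{-N}\Pi(u,z).
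\]
Lemma~\ref{lem:penalty} and the inequality $Kd-2K^2d^2\le\frac18$ give, for $|u|=1$ and
$\|z\|^2=N$,
\begin{equation}\label{Qbounds}
Q(u,\hat z(u))=F(u)-\tfrac12,\qquad Q(u,z)\le F(u)-\tfrac38 .
\end{equation}

\subsection{From Two Spheres to One}\label{sec:one}

Let $v=(x,u,Z,V)\in\R\times\F\times\F^N\times\F^N$ and $uZ=(uZ_1,\dots,uZ_N)$. Consider the cubic
form
\[
\tau_0(v)=x\big(|u|^2+\|Z\|^2+\|V\|^2\big)+\sum_{j=1}^N\langle V_j,uZ_j\rangle .
\]
Every point $(1,u,Z,uZ)$ with $|u|=\|Z\|=1$ has norm $2$ and $\tau_0=4$. The following lemma,
proved in Appendix~\ref{app:sphere}, shows that all near-maximizers on this sphere are close to
such points.

\begin{lemma}\label{lem:sphere}
There is an integer $C\ge1$, independent of $N$, with the following property. If $\|v\|=2$, then
$\eta:=4-\tau_0(v)\ge0$. If also $\eta\le1/C$, then $u\ne0$, $Z\ne0$ and
\[
\|v-v'\|\le C\sqrt\eta,\qquad\text{where}\quad
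v'=(1,u',Z',u'Z'),\quad u'=\frac{u}{|u|},\quad Z'=\frac{Z}{\|Z\|}.
\]
\end{lemma}

Let $\tau_1(v)=x^3Q(u/x,RZ/x)$, which is a cubic form. Let $K_1\ge1$ bound $|\tau_1|$ and
$\|\nabla\tau_1\|$ on the ball $\|v\|\le2$. Define
\begin{equation}\label{tau}
\mu=\frac1{8C^2K_1^2},\qquad\zeta=\frac\mu{16},\qquad\tau=2(\tau_0+\mu\tau_1).
\end{equation}

\begin{lemma}\label{lem:form}
The form $\tau$ has the following properties.
\begin{enumerate}
\item[(i)] If $|u|=1$ and $F(u)\ge\frac34$, then $v=(1,u,\hat z(u)/R,u\hat z(u)/R)$ satisfies
$\tau(v)\ge(1+\zeta)\|v\|^3$.
\item[(ii)] If $v=(x,u,Z,V)\ne0$ and $\tau(v)\ge\|v\|^3$, then $u\neq0$ and $F(u/|u|)>\frac14$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), $\|v\|=2$, and \eqref{Qbounds} gives $\tau(v)=8+2\mu(F(u)-\frac12)\ge8(1+\zeta)$.

In (ii), scale $v$ so that $\|v\|=2$. The hypothesis becomes $\eta\le\mu\tau_1(v)$, so
$\eta\le\mu K_1\le1/C$. By Lemma~\ref{lem:sphere} and \eqref{Qbounds},
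\[
0\le\mu\tau_1(v)-\eta\le\mu\tau_1(v')+\mu K_1C\sqrt\eta-\eta
\le\mu\big(F(u')-\tfrac38\big)+\tfrac14\mu^2K_1^2C^2
=\mu\big(F(u')-\tfrac{11}{32}\big).\qedhere
\]
\end{proof}

\subsection{Diagonalizing the Tensor Term}\label{sec:diag}

A change of basis would alter the regularization norm. We keep the norm Euclidean by giving each
cube a variable of its own.

\begin{definition}[Cube Representation]
A cube representation of $\tau$, of length $n$ and width $b$, is a list of linear forms
$\ell_1(v),\dots,\ell_n(v)$ with the following properties. Each entry is either an input entry,
equal to a coordinate of $v$, or a derived entry, given as a rational combination of the (at
most) $b$ entries immediately before it. Each coordinate occurs exactly once as an input entry.
Finally, $\tau=\sum_{r\text{ derived}}\alpha_r\ell_r^3$ for given rationals $\alpha_r$.
\end{definition}

Every cubic monomial is a combination of four cubes:
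\begin{equation}\label{cubes}
24\,v_iv_jv_k=\sum_{\varepsilon,\varepsilon'\in\{\pm1\}}
\varepsilon\varepsilon'(v_i+\varepsilon v_j+\varepsilon'v_k)^3 .
\end{equation}
If $\varphi$ has $\cO(N)$ monomials, then so does $\tau$. In that case, listing the coordinates
and then the forms in \eqref{cubes} gives a cube representation of length and width $\cO(N)$.

We index $s\in\R^n$ by the entries of the list. We write $v=(x,u,Z,V)$ for its input part and $y$
for its derived part, and we set $U(s)=u/|u|$ when $u\ne0$.

\begin{theorem}\label{thm:sim}
\textbf{(Simulation by a Diagonal Model)} Suppose we are given a unit program, an objective, and
a cube representation of the form \eqref{tau} of length $n$ and width $b$. In polynomial time,
one can compute a diagonal model $m_3$ on $\R^n$ of bandwidth $b$ with the following properties.
\begin{enumerate}
\item[(i)] If $|u|=1$ and $F(u)\ge\frac34$, then some $s$ with $\|s\|\le2$ has $U(s)=u$ and
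$m_3(s)\le-1$.
\item[(ii)] If $s\neq0$ and $m_3(s)\le0$, then $U(s)$ is defined and $F(U(s))>\frac14$.
\item[(iii)] If $F(u)\le\frac14$ for all unit $u$, then $m_3(s)\ge\|s\|^4$ for all $s$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Dv$ be the vector of derived forms. Choose a rational $\nu>0$ of polynomial length with
$\nu^2\|D\|^2\le\zeta/12$. In the equation defining each derived entry, substitute $s_i$ for
every input entry $\ell_i$ and $s_i/\nu$ for every derived entry $\ell_i$. The residuals of these
equations vanish when $y/\nu=Dv$. They therefore form the vector $Ee$, where $e=y/\nu-Dv$ and $E$
is unit lower triangular. Choose $K_2\ge\max\{1,3\nu^{-2}\|E^{-1}\|\sum_r|\alpha_r|\}$, and define
$m_3$ by
\[
\frac\zeta2\,m_3(s)=\|v\|^2+\frac{2K_2^2}{\zeta}\|Ee\|^2
-2\sum_r\alpha_r\Big(\frac{y_r}{\nu}\Big)^3+(1+\zeta)\|s\|^4 .
\]
The cubic part is diagonal, and the quadratic part is positive definite. Each residual involves
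at most $b+1$ consecutive coordinates of $s$, so the bandwidth is $b$.

For (i), scale the vector $v$ of Lemma~\ref{lem:form}(i) to norm one and set $y=\nu Dv$. Then
$e=0$ and $\|s\|^2\le1+\zeta/12$. As $\zeta\le1$,
\[
\frac\zeta2\,m_3(s)\le1-2(1+\zeta)+(1+\zeta)\Big(1+\frac\zeta{12}\Big)^2\le-\frac\zeta2 .
\]

Now let $s$ be arbitrary. Both $|y_r/\nu|$ and $|(Dv)_r|$ are at most $\|s\|/\nu$, and
$|e_r|\le\|E^{-1}\|\|Ee\|$. Factoring each difference of cubes gives
\[
2\Big|\sum_r\alpha_r(y_r/\nu)^3-\tau(v)\Big|\le2K_2\|Ee\|\|s\|^2
\le\frac{2K_2^2}{\zeta}\|Ee\|^2+\frac\zeta2\|s\|^4 .
\]
Since $\|v\|^2+\|s\|^4\ge2\|v\|^3$, it follows that
\[
m_3(s)\ge\frac4\zeta\big(\|v\|^3-\tau(v)\big)+\|s\|^4 .
\]
If $s\ne0$ and $m_3(s)\le0$, then $\tau(v)>\|v\|^3$, and Lemma~\ref{lem:form}(ii) gives (ii).
Under the hypothesis of (iii), the same lemma gives $\tau(v)\le\|v\|^3$ for every $v$, which
proves (iii).
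\end{proof}

\section{Lower Bounds in Special Cases}\label{sec:lower}

We now apply Theorem~\ref{thm:sim} to two kinds of programs. Quaternion programs give the bound
in the rank (Section~\ref{sec:rank}). Repeated complex squaring gives the banded examples
(Section~\ref{sec:band}).

\subsection{Low-Rank Diagonal Tensors}\label{sec:rank}

We use ETH in the equivalent form given by the sparsification lemma \cite{ipz}: there is $c_0>0$
such that satisfiability of 3-CNF formulas with $k$ variables and $l$ clauses cannot be decided
in time $2^{c_0(k+l)}(k+l)^{\cO(1)}$.

A reduction of linear size can spend only $\cO(1)$ multiplications on each bit, so it reads the
bits with constant error. To stop these errors from accumulating, we correct them after every
clause, using the noncommutativity of the quaternions. For a unit quaternion $z$, let
$\chi(z)=(\re z)^2\in[0,1]$. A \emph{word} is a finite product of variables, their inverses and
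rational unit quaternions. The next lemma is proved in Appendix~\ref{app:words}.

\begin{lemma}\label{lem:words}
For every continuous $\Psi:[0,1]^4\to[0,1]$, there is a word $G$ such that
\[
\big|\chi(G(z_1,\dots,z_4))-\Psi(\chi(z_1),\dots,\chi(z_4))\big|\le\tfrac14
\]
for all unit quaternions $z_1,\dots,z_4$.
\end{lemma}

\begin{theorem}\label{thm:eth}
\textbf{(Lower Bound in the Rank)} A 3-CNF formula with $k$ variables and $l$ clauses can be
mapped in polynomial time to a diagonal model with $P\le n=\cO(k+l)$, such that
\[
\min m_3\le-1\ \text{ if the formula is satisfiable},\qquad
m_3(s)\ge\|s\|^4\ \text{ for all $s$ otherwise.}
\]
Consequently, under ETH there is $c>0$ such that no algorithm decides whether the origin is a
global minimizer of a diagonal model in time $2^{cn}\cL^{\cO(1)}$. In particular, none does so in
time $2^{cP}\cL^{\cO(1)}$.
\end{theorem}

\begin{proof}
Let the variables be $X_1,\dots,X_k$. From the unit quaternion $u$, the program computes
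$q_i=u^{4^i}$, $1\le i\le k$, with $2k$ squarings. Give the literal $X_i$ the value $\chi(q_i)$,
and its negation the value $1-\chi(q_i)$. Let $\kappa_j$ be the largest value of a literal in
clause $j$.

Fix a continuous $\psi:[0,1]\to[0,1]$ that equals $0$ on $[0,\frac12]$ and $1$ on $[\frac34,1]$.
The program sets $p_0=1$. For $j=1,\dots,l$, it computes $p_j$ as a word in $p_{j-1}$ and the
three $q_i$ of clause $j$, chosen by Lemma~\ref{lem:words} so that
\begin{equation}\label{flag}
\big|\chi(p_j)-\psi\big(\min\{\chi(p_{j-1}),\kappa_j\}\big)\big|\le\tfrac14 .
\end{equation}
Only eight words are needed, one for each sign pattern of a clause, and they do not depend on the
formula. Hence $N=\cO(k+l)$. The objective is the monomial $\varphi=(\re p_l)^2$.

Suppose the formula has a satisfying assignment. Put $\beta_i=0$ if $X_i$ is true and $\beta_i=1$
otherwise. Let $u=\exp(\vartheta\mathbf i)$ with $\vartheta=\frac\pi2\sum_i\beta_i4^{-i}$. Then
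\[
4^i\vartheta\in2\pi\mathbb Z+\tfrac\pi2\beta_i+\big[0,\tfrac\pi6\big].
\]
Every true literal therefore has value at least $\frac34$, so $\kappa_j\ge\frac34$ for all $j$.
Induction in \eqref{flag} gives $\chi(p_j)\ge\frac34$ for all $j$, and thus $F(u)\ge\frac34$.

Conversely, let $u$ be any unit quaternion with $F(u)>\frac14$. By \eqref{flag},
$\chi(p_j)>\frac14$ forces $\chi(p_{j-1})>\frac12$ and $\kappa_j>\frac12$. Backward induction
gives $\kappa_j>\frac12$ for all $j$. Declaring $X_i$ true exactly when $\chi(q_i)>\frac12$ then
satisfies every clause.

By \eqref{cubes}, there is a cube representation of length $\cO(N)$. Parts (i) and (iii) of
Theorem~\ref{thm:sim} give the required model. If $n\le C_0(k+l)$ for the constant $C_0$ of this
construction, the last claim holds with $c=c_0/C_0$.
\end{proof}

\begin{corollary}\label{cor:log}
\textbf{(Logarithmic Rank Threshold)} For each fixed $\rho$, global optimality in \eqref{ar3} can
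be tested in polynomial time when $P\le\rho\log_2n$. Under ETH, if $\rho(n)\to\infty$, there is no
polynomial-time test for diagonal models with $P\le\rho(n)\log_2n$.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:upper}. For the second, suppose that a test runs in
time $\cO(\cL^a)$, and fix a small rational $\epsilon>0$. Take a diagonal model in a large
dimension $n_0$, and append variables $s'$ to reach dimension $n=2^{\lceil\epsilon n_0\rceil}$.
They enter only the regularizer and an added term $\|s'\|^2$, so the minimum is unchanged. For
large $n_0$, we have $P\le\epsilon^{-1}\log_2n\le\rho(n)\log_2n$. Padding and testing take time
$2^{\cO(a\epsilon n_0)}$ times a polynomial in the original input length. For small $\epsilon$,
this contradicts Theorem~\ref{thm:eth}.
\end{proof}

\begin{corollary}\label{cor:norm}
\textbf{(Spectral Norm)} Under ETH, there is $c>0$ such that no algorithm decides whether
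$\Lambda_I>1$ for a rational symmetric $n\times n\times n$ tensor in time $2^{cn}\cL^{\cO(1)}$.
\end{corollary}

\begin{proof}
By Banach's theorem \cite[Thm.~6.9]{hl}, both the spectral norm and $\Lambda_I$ equal
$\max_{\|v\|=1}T[v]^3$. Take $T[v]^3=\tau(v)$ for the program in Theorem~\ref{thm:eth}, which has
$\cO(k+l)$ variables. By Lemma~\ref{lem:form}, $\Lambda_I\ge1+\zeta$ if the formula is
satisfiable, and $\Lambda_I<1$ otherwise.
\end{proof}

\subsection{Diagonal Tensors with a Banded Hessian}\label{sec:band}

For a diagonal model of fixed bandwidth, each Cholesky factorization in the inner solver of
\cite{cz} takes $\cO(n)$ arithmetic operations. We show that global minimization is nevertheless
hard. The \emph{squaring program} is the complex program $z_j=z_{j-1}^2$, $1\le j\le N$.

\begin{lemma}\label{lem:width}
Consider the squaring program with an objective
$\varphi=\sum_j\varphi_j(z_j)-\big(\sum_jc_j\re z_j\big)^2$, where $\deg\varphi_j\le2$. Then a
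cube representation of $\tau$ of width $8$ and length $\cO(N)$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let $S=\sum_jc_j\re Z_j$ and $Z_0=0$. By construction, $\tau$ is a multiple of $xS^2$ plus, for
each $j$, a cubic form in $(x,u,Z_{j-1},Z_j)$ and a cubic form in $(x,u,Z_j,V_j)$. By
\eqref{cubes}, each of these pieces is a combination of $\cO(1)$ cubes of linear forms in its
arguments.

Assign the positions of the list cyclically to eight registers, and begin with eight zero
entries. The eight entries before any later position are the current contents of the registers.
In one round of eight entries, we can therefore copy seven registers and overwrite the other with
a new coordinate or with a combination of the current contents. To place a linear form in the list
without losing information, we write it over a register that occurs in it with a nonzero
coefficient, and restore that register in the next round.

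One register holds $x$, two hold $u$, and one accumulates $S$. The other four form two complex
work registers. At stage $j$, one work register holds $Z_{j-1}$. We load $Z_j$ into the other and
list the forms needed for the first piece. We then load $V_j$ over $Z_{j-1}$, list the forms for
the second piece, and add $c_j\re Z_j$ to the accumulator. Each stage takes $\cO(1)$ rounds. After
stage $N$, we list the forms for $xS^2$.
\end{proof}

\begin{theorem}\label{thm:band}
\textbf{(Hardness at Fixed Bandwidth)} For diagonal models of bandwidth $8$ with coefficients
encoded in binary, it is NP-hard to distinguish the case $\min m_3\le-1$ from the case that
$m_3(s)\ge\|s\|^4$ for all $s$. In particular, deciding whether the origin is a global minimizer
is coNP-hard.
\end{theorem}

\begin{proof}
We reduce from the NP-complete problem \textsc{Partition} \cite{karp}: given positive integers
$a_1,\dots,a_k$, decide whether $\sum_i\varepsilon_ia_i=0$ for some signs $\varepsilon_i$. Let
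$\Sigma=\sum_ia_i$ and $r=\lceil\log_2(20\Sigma)\rceil$. Take the squaring program whose length is
the least square $N\ge kr$. Put $q_i=z_{ir}$ and
\[
\varphi=1-\sum_ia_i(\im q_i)^2-Y^2,\qquad Y=\sum_ia_i\re q_i .
\]

Suppose that the signs $\varepsilon_i=(-1)^{\beta_i}$, $\beta_i\in\{0,1\}$, solve the instance.
Let $u=\exp(\vartheta\mathbf i)$ with $\vartheta=\pi\sum_i\beta_i2^{-ir}$. Then
$2^{ir}\vartheta\in2\pi\mathbb Z+\pi\beta_i+[0,2\pi2^{-r}]$, so the program produces values with
$|q_i-\varepsilon_i|\le1/(3\Sigma)$. Hence $F(u)\ge1-\frac19-\frac19>\frac34$.

Suppose that there is no solution, and let $u$ be any unit input. Choose signs with
$\varepsilon_i\re q_i\ge0$. Then $|\varepsilon_i-\re q_i|=1-|\re q_i|\le(\im q_i)^2$, and
\[
1\le\Big|\sum_i\varepsilon_ia_i\Big|\le|Y|+\sum_ia_i(\im q_i)^2
\le\tfrac14+Y^2+\sum_ia_i(\im q_i)^2 .
\]
Thus $F(u)\le\frac14$. Lemma~\ref{lem:width} and Theorem~\ref{thm:sim} complete the reduction.
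\end{proof}

When $T=0$, there is at most one local minimizer that is not global \cite{hsy}. A diagonal tensor
allows exponentially many separate wells, even at fixed bandwidth.

\begin{theorem}\label{thm:many}
\textbf{(Exponentially Many Local Minimizers)} For every $k\ge1$, there is a diagonal model of
bandwidth $8$ in dimension $n=\cO(k)$ with $2^k$ local minimizers that lie in distinct connected
components of $\{m_3<0\}$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:width} and Theorem~\ref{thm:sim} to the squaring program with
$\varphi=\re z_k$. Then $F(\exp(\vartheta\mathbf i))=\cos(2^k\vartheta)$. The set
$\{F>\frac14\}$ consists of $2^k$ disjoint open arcs, each containing a point with $F=1$. By part
(ii) of Theorem~\ref{thm:sim}, the continuous map $U$ sends $\{m_3<0\}$ into these arcs. Their
preimages split $\{m_3<0\}$ into $2^k$ disjoint open sets. By part (i), each of them meets the
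compact set $\{m_3\le-1\}$. The intersection is compact, because the other preimages are open. A
minimizer of $m_3$ on this intersection also minimizes $m_3$ on the whole preimage, so it is a
local minimizer.
\end{proof}

\begin{remark}[Certificates and the DTM Step]
Unless $\mathrm{NP}=\mathrm{coNP}$, Theorem~\ref{thm:band} rules out any exact replacement for
\eqref{czcond} that can be verified in polynomial time from a certificate of polynomial length,
even for banded diagonal models. Unless $\mathrm P=\mathrm{NP}$, no inner solver computes the
exact DTM step in polynomial time. This is consistent with the evaluation bounds in \cite{cz},
which do not charge for that step.
\end{remark}

\begin{remark}[Nonzero Gradient]
The hardness of computing the minimum does not depend on $g=0$. Add any term $g^Ts$ with
$\|g\|\le\frac14$ to the models of Theorems~\ref{thm:eth} and~\ref{thm:band}. By parts (i) and
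(iii) of Theorem~\ref{thm:sim}, the minimum is then at most $-\frac12$ in the first case and at
least $-\frac14$ in the second.
\end{remark}

\section{Conclusions and Future Work}\label{sec:concl}

Under ETH, exact testing of global optimality in the AR3 model costs $2^{\Theta(P)}$ up to
polynomial factors, and a diagonal tensor does not reduce the order of the exponent. Sparsity of
the Hessian does not restore tractability either, since the test remains coNP-hard for a diagonal
tensor and bandwidth eight.

Three questions remain. First, our reductions rely on the weights $\omega^j$, and we do not know
whether the bound $2^{\Omega(P)}$ holds for integer coefficients of polynomial magnitude. Second,
we have not tried to minimize the bandwidth; in particular, our argument does not settle
tridiagonal Hessians. Third, the constants in the exponents of Theorems~\ref{thm:upper}
and~\ref{thm:eth} are not matched. A smaller constant in the upper bound could make the exact test
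usable with tensor approximations of very low rank.

\appendix

\section{Proof of Lemma~\ref{lem:sphere}}\label{app:sphere}

Let $a=|u|$, $b=\|Z\|$ and $e=\|V\|$, so that $\|uZ\|=ab$. Define $r\ge0$ by $3r^2=a^2+b^2+e^2$.
Then $x^2+3r^2=4$ and
\begin{equation}\label{three}
\eta=\big[4-3xr^2-r^3\big]+\big[r^3-abe\big]+\big[abe-\langle V,uZ\rangle\big].
\end{equation}
All constants below are absolute.

On the half-ellipse $x^2+3r^2=4$, $r\ge0$, the derivative of $3xr^2+r^3$ along the tangent
$(-3r,x)$ is $3r(x-r)(2x+3r)$. As we move from $(2,0)$ to $(-2,0)$, the function rises from $0$ to
the value $4$ at $(1,1)$, then falls, and finally rises to $0$. The zero of the derivative at
$(1,1)$ is simple. By compactness, the first bracket in \eqref{three} is at least
$c_1((x-1)^2+(r-1)^2)$ for some $c_1>0$.

On the set $a,b,e\ge0$, $a^2+b^2+e^2=3$, the product $abe$ has its unique maximum at $(1,1,1)$.
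This maximum is nondegenerate, since $\log(abe)$ has a negative definite Hessian in the variables
$(a^2,b^2,e^2)$. By compactness and homogeneity, the second bracket is at least
$c_2r\|(a,b,e)-(r,r,r)\|^2$ for some $c_2>0$. The third bracket is nonnegative by the
Cauchy--Schwarz inequality.

Thus $\eta\ge0$, and each bracket is at most $\eta$. If $\eta$ is below a sufficiently small
constant, each of $x,r,a,b,e$ equals $1+\cO(\sqrt\eta)$. In particular, $u$ and $Z$ are nonzero.
Finally,
\[
\|V-uZ\|^2=(e-ab)^2+2\big[abe-\langle V,uZ\rangle\big]=\cO(\eta),
\]
and $uZ=ab\,u'Z'$. Hence $\|v-v'\|=\cO(\sqrt\eta)$. \qed

\section{Proof of Lemma~\ref{lem:words}}\label{app:words}

Let $\mathbb S$ be the group of unit quaternions and $X=\mathbb S^4$. The maps $X\to\mathbb S$
defined by words form a group under pointwise multiplication. Its uniform closure $\mathcal G$ is
also a group. It contains every constant map, because rational points are dense in $\mathbb S$.

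Let $\mathfrak g$ be the set of continuous maps $\phi$ from $X$ to the purely imaginary
quaternions such that $\exp(t\phi)\in\mathcal G$ for all $t\in\R$. The Lie product formulas
\[
e^{\phi+\phi'}=\lim_{r\to\infty}\big(e^{\phi/r}e^{\phi'/r}\big)^r,\qquad
e^{[\phi,\phi']}=\lim_{r\to\infty}\big(e^{\phi/r}e^{\phi'/r}e^{-\phi/r}e^{-\phi'/r}\big)^{r^2}
\]
hold in every unital Banach algebra, so they hold uniformly on $X$. Therefore $\mathfrak g$ is a
uniformly closed real Lie algebra. It contains the imaginary constants, and it is invariant under
conjugation by elements of $\mathcal G$. In particular, it contains $z_je\bar z_j$ for
$1\le j\le4$ and $e\in\{\mathbf i,\mathbf j,\mathbf k\}$.

Let $\mathcal F$ be the space of continuous real functions $p$ on $X$ with
$p\,\mathbf i\in\mathfrak g$. All unit imaginary quaternions are conjugate, so $\mathbf i$ may be
replaced by $\mathbf j$ or $\mathbf k$ in this definition. Since
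$[p\,\mathbf j,p'\mathbf k]=2pp'\,\mathbf i$, the space $\mathcal F$ is a uniformly closed algebra
that contains the constants.

For $\phi\in\mathfrak g$ and $e\in\{\mathbf i,\mathbf j,\mathbf k\}$, we have
$\frac12(\phi+e\phi\bar e)=\langle\phi,e\rangle e$, and so $\langle\phi,e\rangle\in\mathcal F$.
The trace of the rotation $e\mapsto z_je\bar z_j$ is
\[
\sum_{e\in\{\mathbf i,\mathbf j,\mathbf k\}}\langle z_je\bar z_j,e\rangle=4\chi(z_j)-1,
\]
which shows that $\chi(z_j)\in\mathcal F$. By the Weierstrass theorem, $\mathcal F$ contains
\[
p=\arccos\sqrt{\Psi(\chi(z_1),\dots,\chi(z_4))}.
\]
Hence $\exp(p\,\mathbf i)\in\mathcal G$, and
$\chi(\exp(p\,\mathbf i))=\Psi(\chi(z_1),\dots,\chi(z_4))$. Choose a word $G$ within uniform
distance $\frac18$ of $\exp(p\,\mathbf i)$. Since $\chi$ is $2$-Lipschitz on $\mathbb S$, this word
has the required property. \qed

\end{document}
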